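# Momentum in the kernel space for optimal Stein variational sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein variational gradient descent (SVGD) approximates a target distribution by a system of interacting particles. For general smooth targets, its guarantees on the kernel Stein discrepancy (KSD) decay as $n^{-1/2}$ after $n$ iterations, even with infinitely many particles. Several momentum variants have been proposed, but whether SVGD can be provably accelerated for general kernels and targets has remained open. We show that it can, with no convexity, functional inequality or mixing assumption. We store the momentum as a vector field in the reproducing kernel Hilbert space. Our first sampler returns equally weighted particles with KSD at most $\varepsilon$, using $O(\varepsilon^{-1})$ rounds of gradient queries and $O(\varepsilon^{-2})$ gradients in total, which may be stochastic. The exponent for stochastic gradients is optimal among all algorithms, and so is the number of particles in high dimension. The number of rounds is optimal among methods that move in the span of past SVGD directions. Our second sampler is a deterministic $N$-particle flow with a random start. Its time-averaged measure has squared KSD $O(T^{-2}+T^{-1}N^{-1/2})$ at time $T$, against the known $O(T^{-1}+N^{-1})$ for SVGD.

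## 1 Introduction

Consider approximating a probability density
$$\pi(x)\propto e^{-V(x)},\qquad x\in\mathbb R^d,$$
by finitely many equally weighted points, given evaluations of $\nabla V$. In Bayesian learning, an exact evaluation takes a pass over the data, and is often replaced by a minibatch estimate. Two resources then matter: the total number of evaluations, and the number of sequential *rounds* into which they are grouped. Stein variational gradient descent (SVGD; [1]) is a standard method for this task. Its progress is measured by the kernel Stein discrepancy (KSD; see [2]), which plays the role of the gradient norm in nonconvex optimization. In the population limit, $n$ iterations give a KSD of order $n^{-1/2}$ [3, 4].

It is natural to look for a faster rate using momentum, and there is experimental evidence that momentum helps particle methods [5–8]. The available rates, however, rely on geodesic convexity, or on Gaussian targets and bilinear kernels. Convexity is especially problematic, since the relative entropy generally fails to be convex in the geometry of SVGD [9]. To our knowledge, no accelerated rate is known for general kernels and targets, even in the population limit.

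We introduce two samplers in Section 3 and analyze them in Section 4. The first reaches KSD $\varepsilon$ in $O(\varepsilon^{-1})$ rounds and $O(\varepsilon^{-2})$ possibly noisy gradients, for any potential with bounded Hessian. We give lower bounds for both exponents. The second keeps the deterministic, fully interacting form of SVGD. For the time-averaged measure, it improves both terms of the finite-particle bound of [10].

Both results rest on the choice of where to store the momentum. We keep a single vector field, the sum of all past SVGD directions. Half its squared norm is a kinetic energy, which the initial relative entropy bounds. Moreover, the SVGD direction is *linear* in the measure, so the same norm equals the elapsed time multiplied by the KSD of the time-averaged measure. This linearity replaces convexity.

**Notation.** Let $k$ be a positive definite kernel, twice continuously differentiable in each argument. Let $\mathcal H$ be the Hilbert space of vector fields whose $d$ components lie in its RKHS. We write $\|\cdot\|$ for the norm of $\mathcal H$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

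Throughout, $V$ is $C^2$ with $\|\nabla^2V\|_{\rm op}\le L$, and there is $\beta\in[0,\sqrt L]$ such that
$$|f(x)|\le\|f\|,\qquad \|\nabla f(x)\|_F\le\beta\|f\|,\qquad\|\partial_u\nabla f(x)\|_F\le\beta^2\|f\|\tag{1}$$
for all $f\in\mathcal H$, all $x$ and all unit vectors $u$. Any bounded kernel with bounded derivatives qualifies, after rescaling $k$ and increasing $L$. For the Gaussian kernel of bandwidth $\ell$, one may take $\beta=\sqrt2/\ell$.

We can draw from an initial law $\rho_0$, and we know a number $K\ge\max\{1,\mathrm{KL}(\rho_0|\pi)\}$. A query at $x$ returns $\nabla V(x)+z$. Given the past and the query points of a round, the errors $z$ of that round are independent and centred, with $\mathbb E|z|^2\le\varsigma^2$. Exact gradients correspond to $\varsigma=0$.

## 2 Background and related literature

**Stein variational gradient descent.** SVGD repeats the update
$$x_i\leftarrow x_i+\gamma\,v(\mu)(x_i),\qquad \mu=\frac1N\sum_{i=1}^N\delta_{x_i},$$
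where the field $v(\mu)\in\mathcal H$ is defined in Section 3.1. Its population limit was analyzed in [3, 4, 11]. The first finite-particle rate, of order $(\log\log N)^{-1/2}$, is due to [12].

**The entropy benchmark.** For the $N$-particle system in continuous time, Banerjee, Balasubramanian and Ghosal [10] proved
$$\frac1T\int_0^T\mathbb E\,\mathrm{KSD}^2(\mu_t)\,dt\le\frac KT+\frac CN.\tag{2}$$
By convexity, the same bound holds for the time-averaged measure. They also treat discrete time, where the recent analysis [13] reaches squared KSD $O(1/N)$ in $N^2$ iterations. Accuracy $\varepsilon$ then costs $\varepsilon^{-4}$ rounds and $\varepsilon^{-6}$ gradients. The virtual particle method of Das and Nagaraj [14] is also guaranteed with $\varepsilon^{-6}$ gradients. Even a lossless constant-step discretization of (2) would give $\varepsilon^{-2}$ rounds and $\varepsilon^{-4}$ gradients. We halve both of these exponents.

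**Other routes to a small KSD.** Stein points [15] require a global optimization for each new point. Fisher information bounds for Langevin Monte Carlo [16] control the KSD of the averaged law, over a time horizon of at least $\varepsilon^{-2}$. Regularizing SVGD [17], or adding Langevin noise to it [18], gives convergence in stronger metrics under further assumptions.

**Techniques we borrow.** Steering by a running sum of past features is the principle of herding [19], and a Stein repulsion from past samples appears in [20]. Our first sampler uses three further devices:

- the virtual particles of [14];
- the extragradient step [21, 22];
- a query at a uniformly random point of each move, as in the online-to-nonconvex conversion of [23].

Our second sampler is a relative of deterministic thermostats [24]. Its Gaussian initial field parallels the stationary environment of self-repelling processes [25], and its analysis tracks a joint relative entropy as in [10].

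## 3 The Stein embedding, and two samplers

### 3.1 KSD: the norm of a linear embedding

The Stein operator is $\mathcal Af=\operatorname{div}f-\nabla V\cdot f$. It is represented in $\mathcal H$ by
$$\xi(x)=\nabla_xk(x,\cdot)-k(x,\cdot)\nabla V(x),\qquad\langle\xi(x),f\rangle=\mathcal Af(x).$$
For a probability measure $\mu$ that integrates $|\nabla V|$, set
$$v(\mu)=\int\xi\,d\mu,\qquad\mathrm{KSD}(\mu)=\|v(\mu)\|.$$
A noisy query at $x$ gives $\hat\xi(x)=\xi(x)-k(x,\cdot)z$, and (1) implies $\|k(x,\cdot)z\|\le|z|$.

Let $\Phi^f_s$ be the flow of $\dot x=f(x)$. Liouville's formula and the chain rule give
$$\log\det\nabla\Phi_h^f(x)-V(\Phi_h^f(x))+V(x)=\int_0^h\mathcal Af(\Phi_s^f(x))\,ds.$$
A change of variables then yields the integrated form of the identity behind SVGD [1, 11]. Whenever $\mathrm{KL}(\rho|\pi)<\infty$,
$$\mathrm{KL}\big((\Phi^f_h)_\#\rho\,|\,\pi\big)=\mathrm{KL}(\rho|\pi)-\langle f,g_\rho(f)\rangle,\qquad g_\rho(f):=\int_0^hv\big((\Phi_s^f)_\#\rho\big)\,ds.\tag{3}$$
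All terms are integrable by Proposition 1 below.

### 3.2 Momentum as a vector field

A formal computation motivates our samplers. Consider
$$\partial_t\rho_t+\operatorname{div}(\rho_tG_t)=0,\qquad\dot G_t=v(\rho_t),\qquad G_0=0.\tag{4}$$
The relative entropy decreases at rate $\langle G_t,v(\rho_t)\rangle=\langle G_t,\dot G_t\rangle$. The energy $\mathrm{KL}(\rho_t|\pi)+\frac12\|G_t\|^2$ is therefore conserved. Writing $\bar\rho_T=T^{-1}\int_0^T\rho_t\,dt$, we have $G_T=T\,v(\bar\rho_T)$, and hence $\mathrm{KSD}(\bar\rho_T)\le\sqrt{2K}/T$.

The difficulty is that $G_t$ need not decay, so a bias incurred at every step would accumulate. We must preserve the energy bound with finitely many particles and a step size independent of the accuracy.

### 3.3 Our first sampler: look ahead, flow, and freeze

Fix $n\ge1$ and $\delta\in(0,1)$, and define
$$R=\frac{4K}\delta,\quad S=\sqrt{L(d+R)},\quad\Lambda=L+\beta S+2\beta^2R,\quad\sigma^2=25S^2+\varsigma^2.$$
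The step size, batch size, solver tolerance and field radius are
$$h=\frac1{4\sqrt\Lambda},\quad b=\Big\lceil\frac{3nh^2\sigma^2}K\Big\rceil,\quad\eta=\frac1{26n(d+R)},\quad r=\sqrt{2R}+4hS.\tag{5}$$
Flows are computed numerically, which takes no query to $\nabla V$. We ask that the solver's maps $\tilde\Phi^f_s$ be $C^1$ and satisfy, for $\|f\|\le r$, $s\in[0,h]$ and all $x$,
$$|\tilde\Phi_s^f(x)-\Phi_s^f(x)|\le\eta/\sqrt L,\qquad\|\nabla\tilde\Phi_s^f(x)-\nabla\Phi_s^f(x)\|_F\le\eta.\tag{6}$$

Draw $2nb$ independent particles from $\rho_0$, and call them *active*. The routine $\mathrm{Probe}(f)$ removes the next $b$ active particles $x_1,\dots,x_b$ and draws independent uniform times $s_i\in[0,h]$. It freezes the particles at $y_i=\tilde\Phi^f_{s_i}(x_i)$, queries the gradient there, and returns $\frac hb\sum_i\hat\xi(y_i)$.

Starting from $G_0=0$, repeat the following for $t=1,\dots,n$.

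1. *Look ahead.* Let $\hat a_t$ be the projection of $\mathrm{Probe}(G_{t-1})$ onto the centred ball of radius $4hS$ in $\mathcal H$. Discard the probed particles, and set $p_t=G_{t-1}+\hat a_t$.
2. *Freeze.* Let $\hat g_t=\mathrm{Probe}(p_t)$. Keep these $b$ frozen particles, and set $G_t=G_{t-1}+\hat g_t$.
3. *Flow.* Move every active particle by $\tilde\Phi_h^{p_t}$.

The output $\hat\mu$ is the uniform measure on the $nb$ kept particles. The sampler uses $2n$ rounds and $2nb$ gradients. We write $\rho_t=(\tilde\Phi_h^{p_t})_\#\rho_{t-1}$. The fields depend only on particles already removed, so the active particles are i.i.d. with law $\rho_t$, conditionally on the first $t$ iterations.

The *population version* uses exact flows and replaces $\mathrm{Probe}(f)$ by $g_{\rho_{t-1}}(f)$. Its output is the mixture
$$\bar\rho_n=\frac1{nh}\sum_{t=1}^n\int_0^h(\Phi_s^{p_t})_\#\rho_{t-1}\,ds.$$

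**On the computational cost.** Suppose the fields in the unit ball of $\mathcal H$ have uniformly bounded derivatives up to order $q+1$. Then $J$ equal steps of a Runge–Kutta method of order $q$ give (6) with error $O(J^{-q})$, because the Jacobian of the scheme is the same scheme applied to the variational equation. Condition (1) covers Euler's method, $q=1$.

Each field is a sum of $O(nb)$ kernel terms. By Theorem 4 below, accuracy $\varepsilon$ thus takes $O(\varepsilon^{-1-1/q})$ sequential solver steps and $O(\varepsilon^{-5-1/q})$ kernel evaluations. A lossless discretization of (2) would take $\varepsilon^{-2}$ steps and $\varepsilon^{-6}$ kernel evaluations.

### 3.4 Our second sampler: keep all particles, but randomize the initial field

In SVGD, every particle acts on the others at all times. To run (4) in this way, let $W$ be a centred Gaussian vector field with covariance $k(x,y)I_d$. Independently, draw $x_1(0),\dots,x_N(0)$ i.i.d. from $\rho_0$. Then solve
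$$\dot x_i=G_t(x_i)+\frac{W(x_i)}{\sqrt N},\qquad\dot G_t=\frac1N\sum_{j=1}^N\xi(x_j),\qquad G_0=0.\tag{7}$$
No randomness enters after time zero. The output is
$$\bar\mu_T=\frac1{NT}\sum_{i=1}^N\int_0^T\delta_{x_i(t)}\,dt.$$
This sampler uses exact gradients in continuous time, which is the setting of (2).

## 4 Analysis of Stein variational sampling with momentum

We collect regularity estimates in Section 4.1, prove the rates in Section 4.2, and state lower bounds in Section 4.3.

### 4.1 Some regularity estimates

The first estimate removes the need for tail assumptions in the analysis of the first sampler. It follows from the known sub-Gaussianity of $\nabla V$ under $\pi$ [26].

**Proposition 1.** *Every probability measure $\rho$ satisfies $\int|\nabla V|^2d\rho\le4L\,\mathrm{KL}(\rho|\pi)+2Ld$.*

**Proposition 2.** *Let $\mathrm{KL}(\rho|\pi)\le R$ and $\|f\|,\|f'\|\le r$. Then*
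$$\|g_\rho(f)\|\le4hS,\qquad\|g_\rho(f)-g_\rho(f')\|\le\tfrac12\|f-f'\|.\tag{8}$$

**Proposition 3.** *Under the same hypotheses, let the active particles have law $\rho$, and put $e=\mathrm{Probe}(f)-g_\rho(f)$. Then*
$$r\,\|\mathbb Ee\|\le5\eta(d+R),\qquad\mathbb E\|e\|^2\le\frac{h^2\sigma^2}b+\frac{\eta(d+R)}2,\tag{9}$$
$$\mathrm{KL}\big((\tilde\Phi_h^f)_\#\rho\,|\,\pi\big)\le\mathrm{KL}(\rho|\pi)-\langle f,g_\rho(f)\rangle+7\eta(d+R).\tag{10}$$

All three are proved in Appendix S1.

### 4.2 Accelerated rates for both samplers

**Theorem 4.** *With probability at least $1-\delta$, the first sampler satisfies*
$$\mathrm{KSD}(\hat\mu)\le\frac{8\sqrt{R\Lambda}}n\qquad\text{and}\qquad\max_{t\le n}\mathrm{KL}(\rho_t|\pi)\le R.$$
*In particular, for $\delta=1/4$ and $0<\varepsilon\le\sqrt L$, it reaches KSD $\varepsilon$ with*
$$O\Big(\frac{\sqrt{K\,(L+\beta\sqrt{Ld}+\beta^2K)}}{\varepsilon}\Big)\ \text{rounds and}\quad O\Big(\frac{L(d+K)+\varsigma^2}{\varepsilon^2}\Big)\ \text{gradients and particles},$$
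*where the implied constants are absolute. The population version satisfies $\mathrm{KSD}(\bar\rho_n)\le\sqrt{2K}/(nh)$.*

*Proof.* Define the energy and its exit time,
$$\mathcal E_t=\mathrm{KL}(\rho_t|\pi)+\tfrac12\|G_t\|^2,\qquad\tau=\inf\{t:\mathcal E_t>R\}.$$

*One iteration.* Condition on the first $t-1$ iterations, and suppose $\tau\ge t$. Abbreviate $G=G_{t-1}$, $\hat a=\hat a_t$, and
$$a=g_{\rho_{t-1}}(G),\qquad g=g_{\rho_{t-1}}(p_t),\qquad e'=\hat a-a,\qquad e=\hat g_t-g.$$
Since $\|G\|\le\sqrt{2R}$ and $\|\hat a\|\le4hS$, both $G$ and $p_t$ have norm at most $r$. By (8), so does $G+g$. Applying (10) with $f=p_t=G+\hat a$ gives
$$\begin{aligned}\mathcal E_t-\mathcal E_{t-1}&\le-\langle G+\hat a,g\rangle+\langle G,g+e\rangle+\tfrac12\|g+e\|^2+7\eta(d+R)\\&=\langle G+g,e\rangle+\tfrac12\|e\|^2+\tfrac12\big(\|g-\hat a\|^2-\|\hat a\|^2\big)+7\eta(d+R).\end{aligned}$$
The look-ahead controls the third term. Indeed, (8) gives $\|g-a\|\le\frac12\|\hat a\|$, so that $\|g-\hat a\|^2\le\frac12\|\hat a\|^2+2\|e'\|^2$. Therefore
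$$\mathcal E_t-\mathcal E_{t-1}\le\langle G+g,e\rangle+\tfrac12\|e\|^2+\|e'\|^2+7\eta(d+R).\tag{11}$$

The ball used in step 1 contains $a$, so projecting onto it can only decrease the distance to $a$. The second bound of (9) thus applies to $e'$ as well as to $e$. The field $G+g$ is determined before the second probe, so the first bound of (9) controls the inner product. By (5) and $K\ge1$, the conditional expectation of the right side of (11) is at most
$$\frac{3h^2\sigma^2}{2b}+13\eta(d+R)\le\frac K{2n}+\frac1{2n}\le\frac Kn.$$

*All iterations.* Summing, we get $\mathbb E\,\mathcal E_{\tau\wedge n}\le2K$. The energy is nonnegative, so $\mathbb P(\tau\le n)\le2K/R=\delta/2$. On $\{\tau>n\}$, the entropy bound holds and $\|G_n\|\le\sqrt{2R}$.

*From momentum to KSD.* By construction,
$$v(\hat\mu)=\frac{G_n}{nh}+Z,\qquad Z=\frac1{nb}\sum k(y,\cdot)z,$$
where the sum runs over the kept particles $y$ and their oracle errors $z$. Its terms are orthogonal in $L^2$, so $\mathbb E\|Z\|^2\le\varsigma^2/(nb)\le K/(3n^2h^2)$. By Markov's inequality, $\|Z\|\le\sqrt{R/6}/(nh)$ with probability at least $1-\delta/2$. On the intersection of the two events,
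$$\mathrm{KSD}(\hat\mu)\le\frac{2\sqrt R}{nh}=\frac{8\sqrt{R\Lambda}}n.$$

*Complexity.* Take $n=\lceil8\sqrt{R\Lambda}/\varepsilon\rceil\le16\sqrt{R\Lambda}/\varepsilon$. For $\delta=1/4$ we have $\Lambda=O(L+\beta\sqrt{Ld}+\beta^2K)$, which gives the number of rounds. Since $\Lambda\le4S^2$ and $\sqrt R\le S/\sqrt L\le S/\varepsilon$, we also have $n\le32S^2/\varepsilon^2$. Hence
$$nb\le n+\frac{3n^2h^2\sigma^2}K\le\frac{32S^2}{\varepsilon^2}+\frac{192\sigma^2}{\delta\varepsilon^2}.$$

*Population version.* Here (11) holds with $e=e'=0$ and no solver error, so the energy is nonincreasing. Since $G_n=nh\,v(\bar\rho_n)$, the last claim follows. ∎

For some kernels, KSD can be made small by scattering particles to infinity [2]. The entropy bound shows that our sampler does not work this way. Each kept particle lies within a bounded distance of a draw from some $\rho_t$, and the laws with $\mathrm{KL}(\cdot|\pi)\le R$ form a tight family.

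Theorem 4 stops different particles at different times. Some acceleration survives if all particles must be moved by the same map. The proof, in Appendix S2, adapts the restart rule of Li and Lin [27].

**Proposition 5.** *Assume in addition that $V$ and the fields in the unit ball of $\mathcal H$ are $C^3$, with uniformly bounded third derivatives. For $\varepsilon\le1$, the population version with restarts produces, in $O(\varepsilon^{-7/4})$ rounds, a single map $\Psi$ with $\mathrm{KSD}(\Psi_\#\rho_0)=O(\varepsilon)$. The constants do not depend on $\varepsilon$.*

We turn to the second sampler.

**Theorem 6.** *Assume that $k$ is translation invariant and that $\int e^{\alpha|x|}d\pi<\infty$ for some $\alpha>0$. There is a constant $C$, depending only on $k$, $\pi$ and $K$, such that for all $N\ge1$ and $T>0$,*
$$\mathbb E\,\mathrm{KSD}^2(\bar\mu_T)\le\frac{2K}{T^2}+\frac C{T\sqrt N}.$$

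The bound is $O(T^{-2}+N^{-1})$, so Monte Carlo accuracy is reached at time $\sqrt N$, where (2) needs time $N$. It also tends to zero with $T$ for every fixed $N$.

*Proof.* Let $(e_j)$ be an orthonormal basis of $\mathcal H$, and write $W=\sum_j\zeta_je_j$ with i.i.d. standard Gaussian $\zeta_j$. Let $W_m$ be the $m$-th partial sum, and let $P_m$ project onto $\mathcal H_m=\operatorname{span}(e_1,\dots,e_m)$. We first study the finite-dimensional system
$$\dot x_i=p(x_i),\qquad\dot p=\frac1N\sum_jP_m\xi(x_j),\qquad p_0=\frac{W_m}{\sqrt N}.\tag{12}$$
Its vector field is $C^1$ with linear growth, so its flow is global.

Let $\Gamma$ be the law of $p_0$, with density proportional to $e^{-N\|p\|^2/2}$ on $\mathcal H_m$. The divergence of (12) relative to $\pi^{\otimes N}\otimes\Gamma$ is
$$\sum_i\mathcal Ap(x_i)-N\Big\langle p,\frac1N\sum_jP_m\xi(x_j)\Big\rangle=0.$$
The flow thus preserves $\pi^{\otimes N}\otimes\Gamma$. The relative entropy of the law of $(x(t),p_t)$ with respect to this measure is constant, and at most $NK$.

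This has two consequences. First, by superadditivity and exchangeability, the law of each $x_i(t)$ has relative entropy at most $K$ with respect to $\pi$. Proposition 1 and the Donsker–Varadhan inequality then bound $\mathbb E|\nabla V(x_i(t))|^2$ and $\mathbb E|x_i(t)|$, uniformly in $t$, $m$ and $N$.

Second, Talagrand's inequality [28] states that $\mathsf W_2^2(\nu,\Gamma)\le\frac2N\mathrm{KL}(\nu|\Gamma)$ for every $\nu$, where $\mathsf W_2$ is the Wasserstein distance. On an enlarged probability space, there is therefore $p'\sim\Gamma$ with $\mathbb E\|p_T-p'\|^2\le2K$.

Put $G^m=p_T-p_0$. From $\|G^m\|^2=\langle p_T-p',G^m\rangle+\langle p'-p_0,G^m\rangle$ and Young's inequality,
$$\|G^m\|^2\le\|p_T-p'\|^2+\frac2N\sum_i\int_0^T\mathcal A(p'-p_0)(x_i(t))\,dt.\tag{13}$$
The particles depend on $p_0$ and $p'$, so we bound the last term uniformly in space. Let
$$\|F\|_*=\sup_x\frac{|F(x)|+|\operatorname{div}F(x)|}{(1+|x|)^{1/4}},$$
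so that $|\mathcal AF(x)|\le\|F\|_*(1+|x|)^{1/4}(1+|\nabla V(x)|)$. Appendix S3 shows that $\sup_m\mathbb E\|W_m\|_*^4<\infty$. Both $p_0$ and $p'$ have the law of $W_m/\sqrt N$. Hölder's inequality with exponents $(4,4,2)$ in (13) now gives
$$\mathbb E\|G^m\|^2\le2K+CT/\sqrt N,$$
with $C$ independent of $m$.

Finally, $G^m\to G_T=T\,v(\bar\mu_T)$ almost surely, again by Appendix S3. Fatou's lemma concludes the proof. ∎

### 4.3 Matching lower bounds

Call a population method a *span method* if it has the following form. In each round, it evaluates $v$ at any number of mixtures of push-forwards of $\rho_0$. The maps allowed are compositions of flows and Euler steps along fields in the span of the answers from earlier rounds. The output is one more such mixture. Population SVGD and our population version are both span methods.

**Proposition 7.**

1. *(Gradients.) Let $d=1$, $k(x,y)=e^{-|x-y|^2/2}$ and $\rho_0=\mathcal N(0,1)$, and let the oracle noise be $\mathcal N(0,\varsigma^2)$. There is an absolute $c>0$ with the following property for $\varepsilon\le c$. Any algorithm that outputs a finitely supported probability measure with KSD at most $\varepsilon$, with probability at least $3/4$, for every target $\mathcal N(\theta,1)$ with $|\theta|\le1$, needs a budget of at least $c\,\varsigma^2/\varepsilon^2$ queries.*

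2. *(Particles.) For the same kernel in $\mathbb R^d$, $\pi=\mathcal N(0,I_d)$ and $\varepsilon^2\ge2e^{-2d/9}$, every finitely supported probability measure with KSD at most $\varepsilon$ has at least $d/(2\varepsilon^2)$ atoms.*

3. *(Rounds.) Let $k\equiv1$. For all $L$, $K$ and $n$, there are admissible Gaussian $\pi$ and $\rho_0$ on which every $n$-round span method has $\mathrm{KSD}\ge\sqrt{LK/2}/(n+1)$. There are also such $\pi$ and $\rho_0$ on which every mixture of the first $n$ population SVGD iterates, with step sizes in $[0,2/L]$, has $\mathrm{KSD}\ge\sqrt{LK/(8n)}$.*

The proof is in Appendix S4. To compare item 3 with Theorem 4, consider kernels with $\beta^2\le L/(d+K)$. This class contains Gaussian kernels of bandwidth at least $\sqrt{2(d+K)/L}$, and their limit $k\equiv1$. On this class, Theorem 4 gives $O(\sqrt{LK}/n)$ in every dimension. The optimal dimension-free rate of span methods is therefore $\Theta(\sqrt{LK}/n)$, and SVGD with standard step sizes does not attain it.

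## 5 Discussion

Storing momentum in the RKHS accelerates Stein variational sampling from $n^{-1/2}$ to $n^{-1}$, for any target with a bounded Hessian. The first sampler also attains the optimal $\varepsilon^{-2}$ dependence for stochastic gradients, using two gradients per output particle.

Several limitations remain. Our theorems concern new momentum schemes, and do not analyze those of [5–8]. The lower bound on rounds is a worst case over kernels and dimensions, within span methods, so a fixed smooth kernel in low dimension may allow fewer rounds. Theorem 6 controls a time average in continuous time, whereas (2) also controls a typical instantaneous configuration. Finally, we do not know whether the exponent $7/4$ in Proposition 5 can be lowered.

## Appendices

### S1 Regularity estimates

*Proof of Proposition 1.* For any vector $u$, we have $V(x-u)\le V(x)-u\cdot\nabla V(x)+L|u|^2/2$. Integrating $e^{-V(x-u)}$ over $x$ gives $\int e^{u\cdot\nabla V}d\pi\le e^{L|u|^2/2}$. Averaging over $u\sim\mathcal N(0,I_d/(2L))$ yields $\int e^{|\nabla V|^2/(4L)}d\pi\le2^{d/2}$. The claim follows from the Donsker–Varadhan inequality
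$$\int F\,d\rho\le\mathrm{KL}(\rho|\pi)+\log\int e^Fd\pi,$$
applied to $F=|\nabla V|^2/(4L)$. ∎

*Proof of Proposition 2.* Testing against unit fields and using (1),
$$\|\xi(y)\|\le\beta\sqrt d+|\nabla V(y)|,\qquad\|\xi(y)-\xi(y')\|\le\lambda(y)\,|y-y'|,\tag{S1}$$
where $\lambda(y)=L+\beta^2\sqrt d+\beta|\nabla V(y)|$. Each of $h^2L$, $h^2\beta S$ and $2h^2\beta^2R$ is at most $1/16$. It follows that
$$h\beta r\le\tfrac12,\qquad hLr\le S.\tag{S2}$$

Let $x\sim\rho$ and $y=\Phi_s^f(x)$ with $s\le h$. Proposition 1 gives $\mathbb E|\nabla V(x)|^2\le4S^2$. Since $|y-x|\le hr$ and $\beta\sqrt d\le S$, we obtain
$$\big(\mathbb E|\nabla V(y)|^2\big)^{1/2}\le3S,\qquad\mathbb E\|\xi(y)\|\le4S,\qquad\mathbb E\lambda(y)\le L+4\beta S\le4\Lambda.\tag{S3}$$
This proves the first bound in (8).

By Grönwall's lemma and (S2), $|\Phi_s^f(x)-\Phi_s^{f'}(x)|\le he^{1/2}\|f-f'\|\le2h\|f-f'\|$. Together with (S1) and (S3), this gives
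$$\|g_\rho(f)-g_\rho(f')\|\le8h^2\Lambda\|f-f'\|=\tfrac12\|f-f'\|.\qquad∎$$

*Proof of Proposition 3.* Note that $\eta\le1/4$. By (6), (S1) and (S3),
$$\|\mathbb Ee\|\le h(L+4\beta S)\,\eta/\sqrt L\le5hS\eta.$$
By (S2), $r\|\mathbb Ee\|\le5\eta S^2/L=5\eta(d+R)$. Since $h^2S^2\le(d+R)/16$, we also have $\|\mathbb Ee\|^2\le\eta(d+R)/2$.

At a numerically computed point $\tilde y$, the $L^2$ norm of $\|\xi(\tilde y)\|$ is at most $S+3S+\eta\sqrt L\le5S$. Hence $\mathbb E\|\hat\xi(\tilde y)\|^2\le\sigma^2$. The $b$ terms of a probe are uncorrelated, so its variance is at most $h^2\sigma^2/b$. This proves (9).

For (10), write $\Phi=\Phi_h^f$ and $\tilde\Phi=\tilde\Phi_h^f$. The variational equation and (S2) give $\|\nabla\Phi-I\|_{\rm op}\le e^{1/2}-1$ and $\|(\nabla\Phi)^{-1}\|_{\rm op}\le2$. Thus $\|\nabla\tilde\Phi-I\|_{\rm op}\le0.9$ everywhere, and $\tilde\Phi$ is a diffeomorphism of $\mathbb R^d$. By a change of variables,
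$$\mathrm{KL}(\tilde\Phi_\#\rho|\pi)-\mathrm{KL}(\Phi_\#\rho|\pi)=\int\big[V\circ\tilde\Phi-V\circ\Phi-\log\det(I+E)\big]\,d\rho,$$
where $E=(\nabla\Phi)^{-1}(\nabla\tilde\Phi-\nabla\Phi)$ satisfies $\|E\|_F\le2\eta\le1/2$.

The power series of the logarithm gives $\log\det(I+E)\ge\operatorname{tr}E-\|E\|_F^2\ge-3\eta\sqrt d$. By (S3), the potential terms contribute at most $3S\eta/\sqrt L+\eta^2/2$. The total is at most $7\eta(d+R)$, and (3) completes the proof. ∎

### S2 Acceleration with a single map

*Proof of Proposition 5.* Let $u=\varepsilon^{3/4}$ and $m=\lceil\varepsilon^{-1/4}\rceil$. Run the population version in epochs, each started from the current law with $G=0$. End an epoch as soon as $\|G_t\|>u$, and stop when an epoch completes $m$ iterations without this happening.

The energy is nonincreasing within an epoch. Each interrupted epoch thus lowers the relative entropy by more than $u^2/2$. The total number of rounds is at most $2m(1+2K/u^2)=O(\varepsilon^{-7/4})$.

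In the last epoch, $\|\hat g_t\|=\|G_t-G_{t-1}\|\le2u$. By (8), $\|\hat g_t-\hat a_t\|\le\frac12\|\hat a_t\|$, so $\|\hat a_t\|\le4u$ and $\|p_t\|\le5u$. During this epoch, the trajectory $y(s)$, $0\le s\le mh$, of any point therefore has diameter at most $5umh=O(\sqrt\varepsilon)$. Let $\Psi$ send the point's original position to the time average $\bar y$ of this trajectory.

For unit $f$, the Hessian of $\mathcal Af$ is bounded by $C(1+|\nabla V|)$. In the Taylor expansion of $\mathcal Af$ at $\bar y$, the linear term averages to zero. Hence
$$\Big\|\xi(\bar y)-\frac1{mh}\int_0^{mh}\xi(y(s))\,ds\Big\|\le C'\big(1+|\nabla V(y(0))|\big)\,\varepsilon.$$The law of $y(0)$ has relative entropy at most $K$. Integrating and using Proposition 1, we get $\mathrm{KSD}(\Psi_\#\rho_0)\le u/(mh)+O(\varepsilon)=O(\varepsilon)$. ∎

### S3 The Gaussian field and its truncation

We use standard facts on Gaussian fields [29]. A stationary Gaussian field with $C^4$ covariance has a $C^1$ version. The suprema of the field and of its derivatives over a cube have moments of all orders. Its expansion in an orthonormal basis of the RKHS converges locally uniformly, almost surely.

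For $j\in\mathbb Z^d$, let $M_j$ be the supremum of $|W|+|\operatorname{div}W|$ over $j+[0,1]^d$. With $q=4d+4$, stationarity gives
$$\mathbb E\|W\|_*^q\le C\sum_{j\in\mathbb Z^d}(1+|j|)^{-d-1}\,\mathbb EM_0^q<\infty.$$
The fields $W_m$ and $\operatorname{div}W_m$ are the conditional expectations of $W$ and $\operatorname{div}W$ given $\zeta_1,\dots,\zeta_m$. Jensen's inequality then gives $\mathbb E\|W_m\|_*^4\le\mathbb E\|W\|_*^4<\infty$.

Almost surely, (7) is a locally Lipschitz equation of linear growth on $\mathbb R^{Nd}\times\mathcal H$, so it has a unique global solution. In the variables $(x,p-p_0)$, system (12) is obtained from (7) by replacing $W$ with $W_m$ and $\xi$ with $P_m\xi$.

Since $\xi$ is continuous, it maps compact sets to compact sets, and so $P_m\xi\to\xi$ locally uniformly. The truncated vector fields thus converge to that of (7), uniformly on bounded sets. By Grönwall's lemma, their solutions converge uniformly on $[0,T]$. In particular, $G^m\to G_T$.

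### S4 Lower bounds

*Proof of Proposition 7, item 1.* Let
$$F(x)=\int_0^\infty e^{-\omega^2/2}\sin(\omega x)\,d\omega.$$
Integration by parts gives $F'=1-xF$. The RKHS of $k$ contains every function $\int_0^\infty(A(\omega)\cos\omega x+B(\omega)\sin\omega x)e^{-\omega^2/2}d\omega$ with $A,B\in L^2(e^{-\omega^2/2}d\omega)$. Hence $F,F'\in\mathcal H$, and translations preserve their norms.

Write $v_\theta$ for the embedding associated with the target $\mathcal N(\theta,1)$, and let $m_\mu=\int k(x,\cdot)\,d\mu(x)$. For this target, the Stein operator maps $F(\cdot-\theta)$ to $2F'(\cdot-\theta)-1$. Consequently, $\|v_\theta(\mu)\|\le1/(2\|F\|)$ implies
$$\|m_\mu\|\ge c_0:=\frac1{4\|F'\|}.$$
On the other hand, $v_\theta(\mu)-v_{-\theta}(\mu)=2\theta\,m_\mu$. Take $\theta=2\varepsilon/c_0$, with $\varepsilon$ small enough that $\theta\le1$ and $\varepsilon\le1/(2\|F\|)$. Then no $\mu$ has KSD at most $\varepsilon$ for both targets $\mathcal N(\pm\theta,1)$.

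The laws of a successful algorithm's output under these two targets are thus at total variation distance at least $1/2$. With a budget of $Q$ queries, the chain rule and data processing bound their relative entropy by $2Q\theta^2/\varsigma^2$. Pinsker's inequality forces
$$Q\ge\frac{\varsigma^2}{4\theta^2}=\frac{c_0^2\varsigma^2}{16\varepsilon^2}.$$

*Item 2.* Put $s=|x-y|^2$. A direct computation, followed by $x\cdot y\ge-s/4$ and minimization over $s$, gives
$$\langle\xi(x),\xi(y)\rangle=(d-2s+x\cdot y)\,e^{-s/2}\ge\big(d-\tfrac94s\big)e^{-s/2}\ge-2e^{-2d/9}.$$
Moreover, $\|\xi(x)\|^2\ge d$. A probability measure with $Q$ atoms of weights $w_i$ therefore has
$$\mathrm{KSD}^2\ge d\sum_iw_i^2-2e^{-2d/9}\ge\frac dQ-\varepsilon^2,$$
which proves the claim.

*Item 3.* For $k\equiv1$, all fields are constant, all allowed maps are translations, and $v(\mu)=-\int\nabla V\,d\mu$. We use a chain quadratic of the kind that is standard in optimization lower bounds [30, 31]. Take $d=n+1$, and let $e_1,\dots,e_d$ now denote the canonical basis. Set
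$$V(x)=\frac L8\Big(\sum_{j<d}(x_j-x_{j+1})^2+x_d^2\Big)-\kappa x_1=\tfrac12x^\top Mx-\kappa x_1,\qquad\kappa^2=\frac{LK}{2d}.$$
Then $0\prec M\preceq LI$ and $(M^{-1})_{11}=4d/L$. With $\rho_0=\mathcal N(0,M^{-1})$, we get $\mathrm{KL}(\rho_0|\pi)=\frac12\kappa^2(M^{-1})_{11}=K$.

A measure with mean $w$ has $v=\kappa e_1-Mw$. Since $M$ is tridiagonal, induction shows that the answers of round $t$ lie in $\operatorname{span}(e_1,\dots,e_t)$. The mean of the output thus has $w_d=0$. As $M\mathbf 1$ is a multiple of $e_d$, the output satisfies $\mathbf 1\cdot v=\kappa$. Hence
$$|v|\ge\frac\kappa{\sqrt d}=\frac{\sqrt{LK/2}}{n+1}.$$

For SVGD, take $d=1$, $\lambda=L/(4n)$, $\pi=\mathcal N(0,1/\lambda)$ and $\rho_0=\mathcal N(w,1/\lambda)$, with $\lambda w^2=2K$ and $w>0$. Each step multiplies the mean by a factor in $[1-\frac1{2n},1]$, so it stays at least $w/2$ for $n$ steps. Every mixture of these iterates has KSD at least $\lambda w/2=\sqrt{LK/(8n)}$. ∎
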